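# Adaptive Safety with Control Barrier Functions and a Triggered Median Identifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a triggered adaptive safety scheme for control-affine systems whose drift is rational, of degree at most $d$, in $p$ unknown parameters. We assume a known input matrix, exact measurements of the state and of all exogenous signals, a well-posed quadratic program, and a barrier rate that forbids reaching the boundary in finite time. Neither excitation nor a parameter bound is required. The controller uses a weighted median of data-consistent models. Strictly safe states remain safe, and the input equals the known-parameter feedback outside intervals of arbitrarily small total length. If the initial guess is wrong in $s\ge1$ entries, with $s$ unknown, then $O(s\log(2dp/s))$ updates occur, and at most $p$ when $d=1$. Another tuning needs at most $p\log_2d+(p-1)\log_2\log_2d+4p$ updates for $d\ge2$. Among deterministic regulators that switch between continuous static feedback laws, the first bound is worst-case optimal up to a constant factor, and the second up to an additive $8p$. Certainty equivalence with a single estimate needs $\binom{p+d}{p}-1$ updates in the worst case, and $p$ updates even when $d=s=1$.

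## 1. Introduction

Autonomous systems often pursue a control objective that competes with a safety constraint. A standard design encodes the objective in a Control Lyapunov Function (CLF) and the constraint in a Control Barrier Function (CBF), and lets a Quadratic Program (QP) arbitrate between them (Ames et al., 2017). The QP needs the plant model, so unknown parameters put both requirements at risk.

Adaptive CBFs were introduced by Taylor and Ames (2020). Later designs use set-membership identification (Lopez et al., 2020), fixed-time estimation (Black et al., 2022), least squares with error bounds (Gutierrez and Hoagg, 2024), composite adaptation (Kamaldar, 2026) and backup controllers (Daş et al., 2026). In these works the parameters enter linearly. AL-Sunni et al. (2026) admit nonlinear dependence through a finite bank of models. Their guarantee requires that the bank retain a model whose barrier prediction is no more optimistic than the truth.

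The closest results rest on the triggered Batch Least-Squares Identifier (BaLSI) of Karafyllis and Krstic (2018) and Karafyllis et al. (2020). Shen et al. (2024, Theorem 1) combined it with the QP for a drift that is linear in $p$ parameters. Without excitation or parameter bounds, they showed that the state stays safe, that the estimate changes at most $p$ times, and that the uncertainty has no effect after the last change. The bound $p$ does not benefit from a mostly correct initial guess. It also scales poorly beyond linear models: if the drift is a polynomial of degree $d$ in the parameters, each monomial must be treated as a new unknown, and the bound becomes $\binom{p+d}{p}-1$.

Related questions have been studied under other hypotheses. Localization discards many candidate controllers at each switch (Zhivoglyadov et al., 2000), and Sun and Jadbabaie (2026) give finite-time guarantees for finite candidate families. The mistake bounds of Ho et al. (2021) allow nonlinear models, but depend on the size of a compact parameter set relative to a robustness margin. Satharasi et al. (2026) bring sparse identification into adaptive control. To our knowledge, the number of updates needed to cancel sparse or nonlinearly parameterized uncertainty exactly has not been determined.

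We address this question for a drift that is rational of degree at most $d$ in the parameters. As in Shen et al. (2024), the input matrix is known and the data are exact. Under Assumptions 1–3 below, the contributions are as follows.

- **Safety and exact recovery.** The safety and finite-update guarantees extend to rational parameterizations. The input equals the known-parameter feedback outside intervals of total length at most a prescribed $\varepsilon$. The barrier obeys the known-parameter decay bound up to a time shift $\varepsilon$ (Theorem 1).
- **Fewer updates.** If at most $s\ge1$ entries of the initial guess are wrong, at most $\frac32s\log_2(44dp/s)$ updates occur, without knowledge of $s$. For linear models this improves $p$ to $\min\{p,\frac32s\log_2(44p/s)\}$. For $d\ge2$, another tuning needs at most $p\log_2d+(p-1)\log_2\log_2d+4p$ updates (Theorem 2).
- **Matching lower bounds.** These bounds are optimal, up to a factor $12$ and an additive $8p$ respectively, on a scalar plant with a measured exogenous signal. The comparison is with all deterministic regulators that switch between continuous static feedback laws. On the same plant, a single estimate cannot improve on the BaLSI count (Theorem 3).

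Several ideas come from learning theory. The potential argument is that of halving and weighted majority (Littlestone, 1988; Littlestone and Warmuth, 1994), and the first of these papers also gives logarithmic mistake bounds for sparse Boolean targets. Replacing an expert by weighted descendants follows Cesa-Bianchi et al. (1996). The count behind our $\log\log$ term resembles search with lies (Rivest et al., 1980), and the single-estimate lower bound adapts an argument of Angluin (1988). Related algebraic bounds are known for VC dimension (Goldberg and Jerrum, 1995) and for the Littlestone dimension of zero sets of linear families (Guingona et al., 2021). The new elements here are a Lipschitz predictor built from the irreducible components of the consistent set, its safe use in continuous time, and a lower bound that exploits continuity of the feedback.

Section 2 states the problem and Section 3 gives the design. Section 4 proves the upper and lower bounds. Section 5 contains examples, and Section 6 concludes.

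**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathcal N[G]$ is the null space of a matrix $G$, and gradients are row vectors. The vector $\mu(\vartheta)$ lists the $M=\binom{p+d}{p}$ monomials of degree at most $d$ in $\vartheta_1,\dots,\vartheta_p$, including the constant $1$. A *variety* is a nonempty irreducible algebraic subset of $\mathbb C^p$. Its degree is that of its projective closure.

## 2. Preliminaries and Problem Formulation

Consider the system
$$\dot x=f(x,w)+\Phi(x,w,\theta)+g(x,w)u.\tag{1}$$
The state $x\in\mathbb R^n$ is measured, and $u$ lies in a closed convex set $U\subseteq\mathbb R^m$. The exogenous signal $w:[0,\infty)\to\mathbb R^{n_w}$ is continuous and measured, but its future is unknown. The constant parameter $\theta$ belongs to a known set $\Theta\subseteq\mathbb R^p$, which may be all of $\mathbb R^p$. The maps $f$ and $g$ are known and locally Lipschitz.

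### 2.1 Preliminaries

Let $V,h:\mathbb R^n\to\mathbb R$ have locally Lipschitz gradients. The safe set is $\mathcal C=\{h\ge0\}$, and we write $\mathcal D=\{h>0\}$. The control objective is the CLF inequality $\dot V\le-\gamma(x)$ for a given function $\gamma\ge0$. Safety is expressed by the CBF inequality $\dot h\ge-\alpha(h)$, where $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\alpha(0)=0$.

**Definition 1.** Let $z_1,\dots,z_L\in\mathbb R$ have positive weights $\omega_j$ with sum $W$. Their *weighted median* is
$$\operatorname{med}(z)=\min\Big\{\max_{j\in I}z_j:\ \sum_{j\in I}\omega_j\ge W/2\Big\}.$$
The median of vectors is taken componentwise.

The median equals one of the $z_j$, and it is $1$-Lipschitz in $z$ for the maximum norm. Each of the sets $\{j:z_j\le\operatorname{med}(z)\}$ and $\{j:z_j\ge\operatorname{med}(z)\}$ has weight at least $W/2$. Hence
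$$y\ne\operatorname{med}(z)\quad\Longrightarrow\quad\sum_{j:\,z_j\ne y}\omega_j\ge W/2.\tag{2}$$

We use one fact from algebraic geometry.

**Bézout's inequality** (Hartshorne, 1977, Section I.7; Heintz, 1983). *Let $Z$ be a variety, and let $P$ be a polynomial of degree at most $d$ that does not vanish identically on $Z$. Every irreducible component of $Z\cap\{P=0\}$ has dimension $\dim Z-1$, and the degrees of these components sum to at most $d\deg Z$.*

### 2.2 Problem Formulation

**Assumption 1.** For some $d\ge1$, each component of $\Phi$ has the form
$$\Phi_l(x,w,\vartheta)=\frac{a_l(x,w)^T\mu(\vartheta)}{b_l(x,w)^T\mu(\vartheta)}.$$
The maps $a_l,b_l$ are known and locally Lipschitz. The denominator is nonzero on $\mathcal D\times\mathbb R^{n_w}\times\Theta$.

**Assumption 2.** $h(x(0))>0$ and $\int_0^1dz/\alpha(z)=\infty$.

Define $\Omega(z)=\int_1^zd\zeta/\alpha(\zeta)$ for $z>0$. This function is increasing, and $\Omega(z)\to-\infty$ as $z\downarrow0$.

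Let $\Upsilon(x)=(V(x),h(x),x)\in\mathbb R^{n+2}$, with Jacobian $J(x)$. The parameter affects $\dot V$, $\dot h$ and $\dot x$ through
$$r(x,w,\vartheta)=J(x)\Phi(x,w,\vartheta).$$
Given a substitute $\xi=(\xi_V,\xi_h,\xi_x)$ for $r$, let $K(x,w,\xi)$ be the $u$-part of the minimizer of
$$\begin{aligned}\min_{v=(u,\delta)\in U\times\mathbb R}\ &\tfrac12v^TH(x,w)v+F(x,w,\xi)^Tv\\ \text{s.t. }\ &\nabla V\,(f+gu)+\xi_V+\gamma(x)\le\delta,\\ &\nabla h\,(f+gu)+\xi_h+\alpha(h)\ge0,\end{aligned}\tag{3}$$
where $H$ is positive definite.

**Assumption 3.** $K$ is defined and locally Lipschitz on the set of all $(x,w,\xi)$ such that $x\in\mathcal D$ and $\xi_k\in r_k(x,w,\Theta)$ for every component $k$.

**Remark 1.** The model of Shen et al. (2024) has $d=1$, unit denominators, $\Theta=\mathbb R^p$ and no $w$. To exclude Zeno behavior they assume that $\alpha(z)/z$ is bounded near zero, which implies the integral condition in Assumption 2. They leave the well-posedness of the QP implicit.

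The feasibility part of Assumption 3 says only that the CBF inequality can be met for each $\vartheta\in\Theta$ separately, because the CLF constraint is relaxed. The whole assumption holds if $U=\mathbb R^m$, the maps $H,F,\gamma,\alpha$ are locally Lipschitz, and each model satisfies the CBF inequality strictly wherever $\nabla h\,g=0$. The active constraints then have independent gradients, which gives a locally Lipschitz minimizer (Hager, 1979).

The *known-parameter loop* is (1) with $u=K(x,w,r(x,w,\theta))$. Along it,
$$\frac{d}{dt}\Omega(h(x))\ge-1.\tag{4}$$
The problem is to recover this feedback safely, without knowing $\theta$, and with as few model updates as possible.

## 3. Adaptive Safety Controller Design

### 3.1 Median Identifier

From the record of $(x,w,u)$, form
$$Y(t)=x(t)-x(0)-\int_0^t(f+gu)\,dt'.$$
Let $q(t)$ be the $n\times M$ matrix whose rows $q_l$ are given below, and let $G$ be its Gramian:
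$$q_l(t)=\int_0^ta_l^T\,dt'-\int_0^tb_l^T\,dY_l,\qquad G(\tau)=\int_0^\tau q(t)^Tq(t)\,dt.$$
The integral against $Y_l$ is a Stieltjes integral. For a polynomial drift, $b_l$ is constant and this integral equals $b_l^TY_l(t)$. The consistent set is
$$\mathcal Z(\tau)=\{\vartheta\in\mathbb C^p:\ G(\tau)\mu(\vartheta)=0\}.$$
It is defined by polynomials of degree at most $d$.

Fix $\beta\in(0,1)$, and define the *mass* of a variety by
$$\nu(Z)=\deg Z\cdot(d/\beta)^{\dim Z}\ge1.$$
The identifier stores a finite list of entries $(Z,\pi,\vartheta)$. Here $Z$ is a variety, $\pi>0$ is a label, and $\vartheta\in Z\cap\Theta$ is a representative chosen by any fixed rule. The *weight* of the entry is $\pi\nu(Z)$. We write $\mathcal L_i$ for the list used on $[\tau_i,\tau_{i+1})$, where $\tau_0=0$, and $W_i$ for its total weight.

**Initialization.** Choose finitely many varieties $Z_j$ that each meet $\Theta$ and together cover it. Choose numbers $\rho_j>0$ with $\sum_j\rho_j\le1$. Give $Z_j$ the label $\rho_j/\nu(Z_j)$, so that $W_0\le1$.

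**Update.** At $\tau_{i+1}$, replace each entry $(Z,\pi,\vartheta)$ by one entry for every irreducible component of $Z\cap\mathcal Z(\tau_{i+1})$ that meets $\Theta$. The new entries inherit the label $\pi$.

**Control.** Let $\psi_i(x,w)$ be the weighted median of $r(x,w,\vartheta)$ over the entries of $\mathcal L_i$. Apply
$$u=K(x,w,\psi_i(x,w)),\qquad t\in[\tau_i,\tau_{i+1}).\tag{5}$$
Each component of $\psi_i$ is attained by some representative. By Assumption 3, (5) is therefore a well-defined, locally Lipschitz static feedback.

We will use two initializations.

- **Design A.** Take $\beta=1/4$ and an initial guess $\theta^0$. For each $S\subseteq\{1,\dots,p\}$, use
$$Z_S=\{\vartheta\in\mathbb C^p:\vartheta_j=\theta^0_j\ \text{for } j\notin S\},\qquad\rho_S=2^{-|S|-1}\binom p{|S|}^{-1},$$
omitting the sets that miss $\Theta$.
- **Design B** (for $d\ge2$). Take $\beta=1/(4\log_2d)$ and the single variety $\mathbb C^p$, with $\rho=1$.

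**Remark 2.** Suppose the drift is linear in $\theta$, $\Theta=\mathbb R^p$, and the list starts from $\mathbb C^p$ alone. Then it always holds one affine subspace. If each representative is the point nearest to the previous one, we recover the BaLSI update.

### 3.2 Safety Triggered Condition

Follow the maximal solution in $\mathcal D$ of (1) and (5) from $\tau_i$, with $\psi_i$ held fixed. Monitor the residual
$$E_i(t)=\Upsilon(x(t))-\Upsilon(x(\tau_i))-\int_{\tau_i}^t\big[J(f+gu)+\psi_i\big]\,dt'.$$
It is computed without differentiating the state. By (1), it satisfies
$$E_i(t)=\int_{\tau_i}^t\big[r(x,w,\theta)-\psi_i(x,w)\big]\,dt'.\tag{6}$$
Let $\sigma_i=\inf\{t\ge\tau_i:E_i(t)\ne0\}$, with $\inf\emptyset=\infty$. If $\sigma_i=\infty$, there is no further trigger. Otherwise define
$$\chi_i(t)=(t-\sigma_i)+\|x(t)-x(\sigma_i)\|+\big|\Omega(h(x(t)))-\Omega(h(x(\sigma_i)))\big|$$
and trigger at
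$$\tau_{i+1}=\min\{t>\sigma_i:\chi_i(t)=\varepsilon_i\},\qquad\varepsilon_i=\frac{\varepsilon}{2(i+1)(i+2)}.\tag{7}$$
Here $\varepsilon>0$ is a design constant, and $\sum_{i\ge0}\varepsilon_i=\varepsilon/2$. The rule is causal, because the record up to any $t>\sigma_i$ determines $\sigma_i$. We call $[\sigma_i,\tau_{i+1})$ a *learning window*.

## 4. Stability Analysis

We first prove three lemmas, under Assumptions 1–3.

**Lemma 1.** *Let $\tau>0$ and $\vartheta\in\Theta$. Then $\vartheta\in\mathcal Z(\tau)$ if and only if $\Phi(x(t),w(t),\vartheta)=\Phi(x(t),w(t),\theta)$ on $[0,\tau]$. Moreover, if $\theta\in Z_j$, every list has an entry with label $\rho_j/\nu(Z_j)$ whose variety contains $\theta$.*

**Proof.** Since $G(\tau)$ is the Gramian of the continuous function $q$, the equation $G(\tau)\mu(\vartheta)=0$ is equivalent to $q(t)\mu(\vartheta)=0$ on $[0,\tau]$. We have $q(0)=0$ and $\dot Y=\Phi(x,w,\theta)$. Therefore
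$$\dot q_l\,\mu(\vartheta)=b_l^T\mu(\vartheta)\,\big[\Phi_l(x,w,\vartheta)-\Phi_l(x,w,\theta)\big].$$
The right side is continuous in $t$, and its first factor is nonzero. This proves the equivalence.

In particular, $\theta\in\mathcal Z(\tau)$. If a listed variety $Z$ contains $\theta$, then so does some component of $Z\cap\mathcal Z(\tau)$. That component meets $\Theta$ and is retained with the same label. The second claim follows by induction. ∎

**Lemma 2.** *Let $\mathcal Z$ be the common zero set of polynomials of degree at most $d$, and let $Z\not\subseteq\mathcal Z$ be a variety. The irreducible components of $Z\cap\mathcal Z$ have total mass at most $\beta\nu(Z)$.*

**Proof.** We use induction on $e=\dim Z$. For $e=0$ the intersection is empty. For $e\ge1$, choose a defining polynomial $P$ of $\mathcal Z$ that does not vanish identically on $Z$. By Bézout's inequality, the components $Z'$ of $Z\cap\{P=0\}$ satisfy
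$$\sum_{Z'}\nu(Z')\le d\deg Z\cdot(d/\beta)^{e-1}=\beta\nu(Z).$$
For each $Z'$, the components of $Z'\cap\mathcal Z$ have total mass at most $\nu(Z')$. This is immediate if $Z'\subseteq\mathcal Z$, and otherwise follows from the induction hypothesis. Finally, every component of $Z\cap\mathcal Z$ is a component of some $Z'\cap\mathcal Z$. ∎

**Lemma 3.** *If $\sigma_i<\infty$, then $\tau_{i+1}$ exists and $\sigma_i<\tau_{i+1}\le\sigma_i+\varepsilon_i$. The entries of $\mathcal L_i$ whose representatives lie outside $\mathcal Z(\tau_{i+1})$ have total weight at least $W_i/2$, and*
$$W_{i+1}\le\frac{1+\beta}{2}\,W_i.\tag{8}$$

**Proof.** While $\chi_i\le\varepsilon_i$, the state is bounded and $\Omega(h(x))$ is bounded below. Thus $x$ stays in a compact subset of $\mathcal D$, and the solution can be continued. The function $\chi_i$ is continuous, vanishes at $\sigma_i$, and is at least $t-\sigma_i$. This gives the first claim.

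By the definition of $\sigma_i$, the residual is nonzero at some time before $\tau_{i+1}$. By (6), there are a time $t<\tau_{i+1}$ and a component $k$ such that
$$r_k(x(t),w(t),\theta)\ne\psi_{i,k}(x(t),w(t)).$$
By (2), entries of total weight at least $W_i/2$ have $r_k(x(t),w(t),\vartheta)\ne r_k(x(t),w(t),\theta)$. Their representatives also predict $\Phi$ incorrectly at time $t$. By Lemma 1, they lie outside $\mathcal Z(\tau_{i+1})$.

Lemma 2 applies to each of these entries, so its descendants carry at most $\beta$ times its weight. Every other entry either keeps its variety and weight or is reduced in the same way. This proves (8). ∎

The main results can now be stated.

**Theorem 1.** *Consider (1) under Assumptions 1–3, with the controller (5), the trigger (7) and any initialization as in Section 3.1. Let $[0,T)$ be the maximal interval of existence, and let $N$ be the total number of triggers.*

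*(i) For every initial variety $Z_j$ containing $\theta$,*
$$N\le\min\left\{\binom{p+d}{p}-1,\ \frac{\log_2(\nu(Z_j)/\rho_j)}{\log_2(2/(1+\beta))}\right\}.\tag{9}$$
*In particular, there is no Zeno behavior. The learning windows have total length at most $\varepsilon$. Outside them, and hence on $[\tau_N,T)$, the current median equals $r(x,w,\theta)$ along the solution, and $u$ is the known-parameter feedback.*

*(ii) For $0\le t_1\le t_2<T$, we have $h(x(t_2))>0$ and*
$$\Omega(h(x(t_2)))\ge\Omega(h(x(t_1)))-(t_2-t_1)-\varepsilon.\tag{10}$$
*If the known-parameter loop has no finite escape time, for instance if $\mathcal C$ is compact, then $T=\infty$.*

*(iii) Suppose the known-parameter solution $x^*$ from $x(0)$ exists on $[0,T_0]$. There are constants $c,\bar\varepsilon>0$, independent of the initialization, such that $\varepsilon\le\bar\varepsilon$ implies $T>T_0$ and $\|x(t)-x^*(t)\|\le c\varepsilon$ on $[0,T_0]$.*

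**Proof.** (i) After $i$ triggers, Lemma 1, the bound $\nu\ge1$ and (8) give
$$\frac{\rho_j}{\nu(Z_j)}\le W_i\le\Big(\frac{1+\beta}2\Big)^i.$$
This yields the second bound in (9).

For the first bound, note that $\mathcal N[G(\tau)]$ can only shrink as $\tau$ grows. Every representative $\vartheta$ in $\mathcal L_i$ satisfies $\mu(\vartheta)\in\mathcal N[G(\tau_i)]$. By Lemma 3, at least one of them has $\mu(\vartheta)\notin\mathcal N[G(\tau_{i+1})]$. The dimension of the null space therefore drops at each trigger. It starts at $M$, and it remains positive because the null space contains $\mu(\theta)\ne0$. Hence $N\le M-1$.

The windows have total length at most $\sum_i\varepsilon_i\le\varepsilon$. On $[\tau_i,\sigma_i)$ for $i<N$, and on $[\tau_N,T)$, the residual vanishes identically. So does the continuous integrand in (6).

(ii) The solution lies in $\mathcal D$ by construction and Lemma 3. Outside the windows, (4) holds. Within the $i$-th window, any two values of $\Omega(h(x))$ differ by at most $2\varepsilon_i$. Summing these contributions gives (10).

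If $T<\infty$, then (10) bounds $h(x)$ away from zero on $[0,T)$. The solution therefore cannot end at the boundary of $\mathcal D$, and maximality forces $\|x(t)\|\to\infty$. On $[\tau_N,T)$ it solves the known-parameter loop, so that loop has a finite escape time.

(iii) Let $f^*(t,x)$ be the known-parameter vector field. Choose $\eta>0$ so that the closed tube of radius $\eta$ around $x^*$ on $[0,T_0]$ lies in $\mathcal D$. On this tube, let $B$ bound $\|f^*\|$ and let $L$ be a Lipschitz constant in $x$.

Outside the windows, $\dot x=f^*(t,x)$. Within the $i$-th window, the elapsed time and the displacement from $x(\sigma_i)$ are at most $\varepsilon_i$. As long as $x$ stays in the tube, it follows that
$$\Big\|x(t)-x(0)-\int_0^tf^*(t',x(t'))\,dt'\Big\|\le(1+B)\varepsilon.$$
Gronwall's inequality gives $\|x(t)-x^*(t)\|\le c\varepsilon$ with $c=(1+B)e^{LT_0}$. For $\varepsilon\le\bar\varepsilon=\eta/(2c)$, the solution cannot leave the tube, and so it exists beyond $T_0$. ∎

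**Theorem 2.** *Under the hypotheses of Theorem 1, the following bounds hold.*

*(i) With Design A, if $\theta$ differs from $\theta^0$ in at most $s$ entries, where $1\le s\le p$, then*
$$N\le\tfrac32\,s\log_2(44dp/s).$$
*If $d=1$, then also $N\le p$.*

*(ii) With Design B and $d\ge2$,*
$$N\le p\log_2d+(p-1)\log_2\log_2d+4p.$$

**Proof.** (i) Let $S$ be the set of wrong entries, and put $k=|S|$. Then $\theta\in Z_S$ and $\nu(Z_S)=(4d)^k$. Since $\log_2(8/5)>2/3$, inequality (9) gives
$$N\le\frac32\Big[\log_2\binom pk+k\log_2(8d)+1\Big].\tag{11}$$
For $k=0$ this gives $N\le1$. For $k\ge1$, use $\binom pk\le(ep/k)^k$ and $16e<44$ to obtain $N\le\frac32k\log_2(44dp/k)$. This expression increases with $k$ on $[1,p]$, which proves the first claim. When $d=1$, the first bound in (9) equals $p$.

(ii) Put $\lambda=\log_2d\ge1$ and assume $N\ge1$. The initial list has a single entry, which the first trigger refutes. Lemma 2 therefore gives $W_1\le\beta$, and so
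$$(\beta/d)^p\le W_N\le\beta\Big(\frac{1+\beta}2\Big)^{N-1}.$$
With $\beta=1/(4\lambda)$, this becomes
$$N\le1+\frac{A}{1-\log_2(1+\beta)},\qquad A=p\lambda+(p-1)\log_2(4\lambda).\tag{12}$$
Since $\log_2(1+\beta)\le0.361/\lambda$, the reciprocal of the denominator is at most $1+0.6/\lambda$. Since $\log_2(4\lambda)\le2\lambda$, we have $A\le(3p-2)\lambda$. Hence
$$N\le1+A+0.6(3p-2)\le p\lambda+(p-1)\log_2\lambda+4p.\qquad∎$$

To show that these bounds are sharp, consider the scalar plant
$$\dot x=w^T\mu(\theta)+u,\qquad x(0)=0,\qquad w\in\mathbb R^M.\tag{13}$$
Take $U=\mathbb R$, $h=1-x^2$, $V=\gamma=x^2$, $\alpha(z)=z$, $H=I$ and $F=(x+\xi_x,0)^T$. Assumptions 1 and 2 are immediate, and Assumption 3 holds by Remark 1. With the true parameter, the unconstrained minimizer of (3) is feasible, so the known-parameter loop is $\dot x=-x$. By Theorem 1, our scheme keeps $|x|<1$ and achieves $x(t)\to0$.

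**Definition 2.** A *switching controller* for (13) applies $u=k_i(x,w)$ between its $i$-th and $(i+1)$-th updates. Each $k_i$ is continuous on $(-1,1)\times\mathbb R^M$ and locally Lipschitz in $x$. Whether an update occurs at time $t$, and which law it installs, are deterministic functions of the record of $(x,w)$ on $[0,t]$.

The controller *regulates on $\Theta'$* if, for every $\theta\in\Theta'$ and every continuous, eventually constant $w$, the solution exists in $(-1,1)$ for all time and tends to zero.

Our scheme is such a controller. Let $\Theta_s$ be the set of vectors in $\mathbb R^p$ with at most $s$ nonzero entries, which corresponds to the guess $\theta^0=0$.

**Theorem 3.** *For the plant (13), the worst-case number of updates over $\theta$ and $w$ has the following lower bounds.*

*(i) Every switching controller that regulates on $\Theta_s$, where $1\le s\le p$, needs at least*
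$$s\big(1+\lfloor\log_2d\rfloor+\lfloor\log_2(p/s)\rfloor\big)$$
*updates.*

*(ii) For $d\ge2$, every switching controller that regulates on $\mathbb R^p$ needs at least*
$$p\log_2d+(p-1)\log_2\log_2d-4p$$
*updates.*

*(iii) Suppose in addition that each $k_i(0,\cdot)$ is linear. Then regulation on $\mathbb R^p$ needs at least $\binom{p+d}p-1$ updates. For $d=1$, regulation on $\Theta_1$ needs at least $p$ updates.*

**Proof.** *Reduction to a game.* Identify $w\in\mathbb R^M$ with the polynomial $P(\vartheta)=w^T\mu(\vartheta)$. The game starts with $\mathcal S=\Theta'$. In each round, a learner announces a continuous map $\psi:\mathbb R^M\to\mathbb R$. An adversary then chooses a polynomial $P$ of degree at most $d$ and a value $y\ne\psi(P)$, and replaces $\mathcal S$ by $\mathcal S\cap\{P=y\}$. This set must stay nonempty.

We claim that an adversary who can always play $L$ rounds forces $L$ updates. Start with $T_0=0$, $w(0)=P_0=0$ and $y_0=0$. Suppose $w$ has been built on $[0,T_j]$ so that $w(T_j)=P_j$, all $\theta\in\mathcal S$ produce the same record, and at least $j$ updates have occurred.

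Let $k$ be the law in force at $T_j$. Play a round against $\psi=-k(0,\cdot)$, obtaining $(P_{j+1},y_{j+1})$. Move $w$ linearly from $P_j$ to $P_{j+1}$ in one time unit, and then hold it. For every $\theta$ in the new set $\mathcal S$, the drift moves linearly from $y_j$ to $y_{j+1}$. All these parameters therefore produce the same record.

If no update followed $T_j$, then $x\to0$ would imply $\dot x\to y_{j+1}-\psi(P_{j+1})\ne0$, which is impossible. So an update occurs at some $T'>T_j$. Put $T_{j+1}=\max\{T',T_j+1\}$. By causality, later changes to $w$ do not affect the updates already counted. This proves the claim.

We will repeatedly use a *halving round*. Suppose $\mathcal S$ contains an even number of disjoint nonempty sets, and an admissible $P$ equals $0$ on half of them and $1$ on the others. The adversary chooses $y\in\{0,1\}$ with $y\ne\psi(P)$ and keeps half of the sets.

*(i)* Put $D=2^{\lfloor\log_2d\rfloor}$ and $B=2^{\lfloor\log_2(p/s)\rfloor}$. Choose $s$ disjoint blocks of $B$ coordinates and treat them in turn. Let $z$ be the sum of the coordinates in the current block.

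First play $P=\prod_{j=1}^D(z-j)$. Choose $y\ne\psi(P)$ so close to zero that $P=y$ has $D$ distinct nonzero real roots in $z$. Then $\log_2D$ halving rounds, using interpolation polynomials in $z$, leave one value $z=a\ne0$.

The block can still equal $ae_j$ for any of its $B$ coordinate vectors $e_j$. Polynomials of the form $a^{-1}\sum_{j\in I}\vartheta_j$ give $\log_2B$ further halving rounds. Each query involves only its own block. The surviving choices, with zeros outside the blocks, thus form a consistent point of $\Theta_s$. The total is $s(1+\log_2D+\log_2B)$ rounds.

*(ii)* The claim is trivial for $d=2$, so let $d\ge3$. Put $\ell=\lfloor\log_2(d+1)\rfloor-1\ge1$ and $D=2^\ell$, so that $2D-1\le d$. A *$k$-cell* is a subset of $\mathbb R^p$ on which $\vartheta_1,\dots,\vartheta_k$ are fixed and the other coordinates are free. Say that the game is at *level $k$* if $\mathcal S$ contains $D$ such cells with distinct $k$-th coordinates.

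The first round of (i), with $z=\vartheta_1$ and the present $D$, reaches level $1$. For $k<p$, we show how to pass from level $k$ to level $k+1$ in $\ell+\lfloor\log_2\ell\rfloor$ rounds.

Index the $D$ cells by their $k$-th coordinates $a$, and let $L_a$ be the Lagrange basis for these nodes. For any univariate polynomials $Q_a$ of degree at most $D$, the polynomial
$$P(\vartheta)=\sum_aL_a(\vartheta_k)\,Q_a(\vartheta_{k+1})\tag{14}$$
has degree at most $2D-1$. On cell $a$ it equals $Q_a(\vartheta_{k+1})$.

We maintain the following invariant after $t$ rounds, for $0\le t\le\ell$. The set $\mathcal S$ contains $D/2^t$ of the original $k$-cells, called *intact*, and $tD^2/2^t$ further $(k+1)$-cells, called *fragments*. The fragments lie in the non-intact original cells, with at most $D$ in each. Their $(k+1)$-th coordinates are pairwise distinct. This holds at $t=0$.

For $t<\ell$, both counts are even. Color half of the intact cells and half of the fragments $0$, and color the rest $1$. For an intact cell, let $Q_a$ be its color. For any other cell, let $Q_a$ interpolate the colors of its fragments. Let $P^0$ be the resulting polynomial (14), and choose $y\in\{0,1\}$ with $y\ne\psi(P^0)$.

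For each intact cell of color $1-y$, replace $Q_a$ by
$$Q_a(z)=y+(1-2y)\prod_{j=1}^D\Big(1-\frac z{z_{a,j}}\Big).$$
The numbers $z_{a,j}>0$ are chosen pairwise distinct, and distinct from the $(k+1)$-th coordinates of all existing fragments. As they all tend to infinity, $Q_a$ tends coefficientwise to the constant $1-y$. The new polynomial $P$ therefore tends to $P^0$. By continuity of $\psi$, the $z_{a,j}$ can be fixed so that $\psi(P)\ne y$.

Play $(P,y)$. All intact cells and fragments of color $y$ survive. Each intact cell of the other color leaves $D$ new fragments, at $\vartheta_{k+1}=z_{a,j}$. There are now $D/2^{t+1}$ intact cells, and the number of fragments is
$$\frac{tD^2}{2^{t+1}}+D\cdot\frac D{2^{t+1}}=\frac{(t+1)D^2}{2^{t+1}}.$$
So the invariant is preserved.

After $\ell$ rounds there are $\ell D$ fragments. Keep $2^{\lfloor\log_2\ell\rfloor}D$ of them, and play $\lfloor\log_2\ell\rfloor$ halving rounds using (14). This reaches level $k+1$.

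At level $p$, interpolation in $\vartheta_p$ gives $\ell$ final halving rounds. The total number of rounds is
$$1+p\ell+(p-1)\lfloor\log_2\ell\rfloor.$$
Finally, $\log_2d<\ell+2\le2^{\lfloor\log_2\ell\rfloor+2}$. Hence $\ell>\log_2d-2$ and $\lfloor\log_2\ell\rfloor>\log_2\log_2d-2$, which proves (ii).

*(iii)* Here every $\psi$ is linear. Suppose that points $\theta^1,\dots,\theta^L\in\Theta'$ and polynomials $R_1,\dots,R_L$ of degree at most $d$ satisfy $R_i(\theta^j)=\delta_{ij}$. Let $I$ index the points still in $\mathcal S$, and suppose $|I|\ge2$.

If $\psi(R_j)\ne0$ for some $j\in I$, play $(R_j,0)$. This removes only $\theta^j$ from the listed points. Otherwise $\psi(\sum_{j\in I}R_j)=0$, and playing $(\sum_{j\in I}R_j,1)$ removes none of them. The adversary can therefore play $L-1$ rounds.

For $\Theta'=\mathbb R^p$, the monomials are linearly independent functions, so such a system exists with $L=M$. For $d=1$ and $\Theta'=\Theta_1$, take the points $0,e_1,\dots,e_p$ and the polynomials $1-\sum_j\vartheta_j,\vartheta_1,\dots,\vartheta_p$. ∎

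**Remark 3.** A continuous static law that regulates (13) for a known $\theta$ must equal $-w^T\mu(\theta)$ at $x=0$. Replacing $\theta$ by an estimate, or $\mu(\theta)$ by an estimate of the monomials, leaves this value linear in $w$. Theorem 3(iii) thus applies to certainty equivalence with a single estimate, whatever deterministic identifier and trigger are used. The BaLSI count is optimal within that class. The gain in Theorem 2 is possible because the median need not coincide with any one model.

**Remark 4.** The $\log\log$ term is caused by continuity. If $\psi$ may be arbitrary, a learner can limit the above game on $\mathbb R^p$ to $p\log_2(2d)$ rounds. Indeed, take $\beta=1/2$ and start the list from $\mathbb C^p$, which has mass $(2d)^p$. For $y\ne y'$, Lemma 2 shows that the lists obtained by imposing $P=y$ and $P=y'$ have combined mass at most the current mass. At most one value therefore retains more than half of it. Predicting that value, when it exists, at least halves the mass in every round.

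**Remark 5.** The results count updates, not computation. The list can be exponentially long in $p$, and an update requires an irreducible decomposition and a point of $\Theta$ in each retained component. The test $E_i\ne0$ presumes exact data, as do the equality constraints of the BaLSI. Unknown input gains, which Karafyllis et al. (2020) allow for regulation of linearly parameterized plants, are not covered. The lower bounds choose $w$ against the controller, and are stated only for the class in Definition 2. That class excludes randomized, discontinuous and continuously adapting feedback.

## 5. Examples

The following examples are evaluated analytically.

**Adaptive cruise control.** Consider the vehicle model used by Shen et al. (2024), with an added low-speed friction term:
$$\dot D=v_l-v_f,\qquad\dot v_f=\frac{u}{m_f}-\theta_1-\theta_2v_f-\theta_3v_f^2-\frac{\theta_4}{1+\theta_5v_f^2}.$$
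Here $D$ is the gap, $m_f$ is the known mass, $w=v_l$ is the leader's speed, and $\Theta=\{\vartheta\in\mathbb R^5:\vartheta_5\ge0\}$. The functions $v_f\mapsto(1+\theta_5v_f^2)^{-1}$ span an infinite-dimensional space. Hence the drift cannot be written as a known finite regressor times an unknown vector.

Over a common denominator, Assumption 1 holds with $p=5$ and $d=2$. Take $V=\gamma=\frac12(v_f-v_d)^2$, $h=D-k_dv_f$ with $k_d>0$, $\alpha(z)=2z$, $U=\mathbb R$, and locally Lipschitz $H$ and $F$. Since $\nabla h\,g=-k_d/m_f\ne0$, Assumption 3 holds.

For every strictly safe initial state and every continuous leader speed, Theorem 1 gives at most $20$ triggers. Throughout the interval of existence,
$$h(x(t))\ge e^{-2(t+\varepsilon)}h(x(0)).$$

**Worst-case counts.** The table compares the bounds for the plant (13). The single-estimate column is Theorem 3(iii). The median-identifier column uses (11) in the first row and (12) in the others. The last column is Theorem 3(i).

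| $p$ | $d$ | Parameter set | Single estimate, at least | Median identifier, at most | Any switching regulator, at least |
|---|---|---|---|---|---|
| 1000 | 1 | $\Theta_1$ | 1000 | 20 | 10 |
| 10 | 4 | $\mathbb R^{10}$ | 1000 | 57 | 30 |
| 10 | 16 | $\mathbb R^{10}$ | 5,311,734 | 84 | 50 |

## 6. Conclusion

With exact data, a known input matrix and Assumptions 1–3, a weighted median of consistent models gives safety and exact recovery of the known-parameter feedback for rationally parameterized drift. Among deterministic regulators that switch between continuous static laws, the optimal worst-case number of updates is of order $s\log(2dp/s)$ when at most $s$ initial entries are wrong. For unrestricted parameters and $d\ge2$, it is $p\log_2d+(p-1)\log_2\log_2d+O(p)$. Efficient implementations, noisy data and unknown input gains are left for future work.
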